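# The Allocation Problem with a Polynomial Objective of Fixed Degree in O(n log log(B/ε)) + poly(n) Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

We study the allocation of $B$ units among $n$ activities under polymatroidal constraints, when the objective is a sum of concave univariate polynomials of degree at most $d$. With unit-cost real arithmetic, an $\epsilon$-accurate solution is found in $O(nd^3\log\log(B/\epsilon))+\mathrm{poly}(n,d)$ operations, whatever the coefficients. The rank function is evaluated only $\mathrm{poly}(n,d)$ times.

For fixed degree, the part of the bound that depends on the accuracy is thus $O(n\log\log(B/\epsilon))$, the cost of approximating $n$ roots one at a time. This gives the improvement over proximity-scaling that Hochbaum (1994) asked for. For the simple allocation problem of fixed degree we also obtain $O(n\log n\log\log(nB/\epsilon))$, with no additive term.

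If $n$ floor operations are allowed, both bounds, with $\epsilon=1$, hold for exact integer optimization. Without the floor operation the integer problem needs $\Omega(n\log(B/n))$ operations.

## 1. Introduction

The subject of this paper is the *general allocation problem*

$$
\text{(GAP)}\qquad \max\Big\{\sum_{j\in E}f_j(x_j)\ \Big|\ \sum_{j\in E}x_j=B,\quad \sum_{j\in A}x_j\le r(A)\ \ (A\subseteq E),\quad l\le x\le u\Big\}.
$$

Here $E=\{1,\dots,n\}$, the rank function $r$ is submodular, and the $f_j$ are concave. Dropping the rank constraints gives the *simple allocation problem*. A feasible point is *$\epsilon$-accurate* if it lies within $\epsilon$ of an optimal solution in the maximum norm.

The main algorithm of Hochbaum (1994, Theorem 5.1) solves the integer problem in $O(n(\log n+F)\log(B/n))$ operations, and the continuous problem in $O(n(\log n+F)\log(B/\epsilon n))$. After a correction by Moriguchi and Shioura (2004), $F$ is the cost of finding the largest feasible increment of one variable. Better bounds for special cases include $O(n\log(B/n))$ for the simple problem (Frederickson and Johnson 1982) and $O(n\log m\log(B/n))$ for $m$ nested constraints (Vidal, Jaillet and Maculan 2016). All of them are logarithmic in $B$. Hochbaum showed that this is unavoidable for arbitrary concave functions in the comparison model.

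For polynomial objectives, with arithmetic allowed, her lower bound is exponentially smaller. It rests on the root-finding bound of Renegar (1987) and is stated as $\Omega(n\log\log(B/n^2\epsilon))$. Her concluding section asks whether it is tight, and whether a separable polynomial objective can be optimized in time depending on $\log\log B$.

Quadratic objectives admit strongly polynomial algorithms, both for allocation problems (Fujishige 1980, Hochbaum and Hong 1995) and for other combinatorial constraints (Végh 2016, Cui, Li and Miao 2026). For higher degree, doubly logarithmic bounds are known in one variable (Renegar 1987, Ye 1994). They are also known for general algebraic systems, with a factor exponential in the number of variables (Renegar 1992).

We prove that GAP with polynomials of degree at most $d$ is solvable to accuracy $\epsilon$ in

$$O\big(nd^3\log\log(B/\epsilon)\big)+\mathrm{poly}(n,d)$$

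operations (Theorem 5.1). Besides replacing $\log$ by $\log\log$, this removes the factor $\log n+F$ from the term that depends on the accuracy. For fixed degree, squaring the required relative accuracy adds only $O(1)$ operations per variable to the bound, on every polymatroid. All the work involving the constraints is in the additive term.

That term is large, and we do not optimize it. For the simple problem of fixed degree, Theorem 6.1 avoids it and gives $O(n\log n\log\log(nB/\epsilon))$. All our bounds count arithmetic operations on real numbers, as Hochbaum's question does. They say nothing about bit complexity.

The algorithm fixes the variables for which Newton's method is not yet safe, solves for the others, measures the error, and jumps to the scale of that error. This outline follows the trial-and-error step of Végh (2016), and charging failures to a few critical scales goes back to Vavasis and Ye (1996). Végh assumes exact oracles for the trial and for the error. Supplying these approximately, in a direct way, would multiply $\log\log(B/\epsilon)$ by a high power of $n$. Three devices reduce the multiplier to $O(n)$:

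- The error is expressed by a single radical, which is identified in strongly polynomial time.
- Long runs of Newton steps are made on a guessed face, without consulting the constraints.
- A variable is relinearized only when its old tangent is too inaccurate.

Section 2 contains notation and facts on univariate polynomials, and §3 discusses lower bounds. The proximity results are in §4 and the main algorithm is in §5. Section 6 treats the simple problem, and §7 lists open questions.

## 2. Preliminaries and notation

We assume that $n,d\ge2$, that $r(\emptyset)=0$, that $0\le l_j<u_j\le B$, and that the feasible set $P$ is nonempty. Each $f_j$ is a polynomial of degree at most $d$, given by its real coefficients and concave on the real interval $[l_j,u_j]$. Put $g_j=f_j'$, $f(x)=\sum_jf_j(x_j)$ and $x(A)=\sum_{j\in A}x_j$. The unit vectors are $\chi^j$, the norm $\|\cdot\|$ is the maximum norm, and logarithms are to base 2. Let

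$$L=\lceil\log\log(4+B/\epsilon)\rceil .$$

An *operation* is one of $+,-,\times,\div$, a comparison, or an evaluation of $r$.

### 2.1. Base polytopes

We use the following standard facts (Fujishige 2005). Lowering $r(E)$ to $B$ preserves submodularity. A nonempty intersection of a base polytope with a box is a base polytope, so $P$ is one. Negating a base polytope, or deleting coordinates that are constant on it, again gives a base polytope.

Let $x$ lie in a base polytope with rank function $r'$. The *slack* $r'(A)-x(A)$ is nonnegative and submodular. Hence the slack of a union or intersection of sets is at most the sum of their slacks. Sets of slack zero are *tight*. If $x$ maximizes $\gamma\cdot x$, then every set $\{j:\gamma_j\ge\lambda\}$ is tight. The *exchange capacity* $\kappa_{ij}(x)$ is the largest $t$ for which $x+t(\chi^i-\chi^j)$ is feasible. It equals the least slack of a set containing $i$ but not $j$.

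Submodular functions can be minimized in strongly polynomial time (Iwata, Fleischer and Fujishige 2001). For any box $Q$, the following tasks on $P\cap Q$ therefore take a number of operations polynomial in $n$ and, in the first case, in the number of pieces.

- **(PL)** Maximize a separable concave piecewise linear function by the greedy algorithm. The result is integer if the constraints and breakpoints are.
- **(QP)** Maximize a separable strictly concave quadratic function (Fujishige 1980, Groenevelt 1991).
- **(EC)** Compute an exchange capacity.

### 2.2. Univariate polynomials

Let $p$ have degree $k\ge1$ and leading coefficient $a$, and take maxima over an interval of length $t$. *Markov's inequality* states that $\max|p'|\le(2k^2/t)\max|p|$. *Chebyshev's inequality* states that $\max|p|\ge2|a|(t/4)^k$.

Suppose that an unknown $\theta\in[0,\beta]$ can be compared with any number that is at least $\alpha>0$. *Exponent search* finds $\hat\theta\ge\alpha$ with $\theta\le\hat\theta\le\max\{\alpha,2\theta\}$ in $O(\log\log(4+\beta/\alpha))$ steps. It forms the numbers $2^{2^i}$ by squaring and uses them in a binary search for the least $k\ge0$ with $\alpha2^k\ge\theta$.

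A *critical point* of $p$ will mean a real zero of any of $p',p'',\dots,p^{(\deg p)}$. The next two lemmas put the method of Renegar (1987) and Ye (1994) in the form we need.

**LEMMA 2.1.** *Let $p$ be nonconstant, of degree at most $d$, with no critical point in $(y-\rho,y+\rho)$.*

(a) *$|p^{(k+1)}(y)|\le(d/\rho)|p^{(k)}(y)|$ for all $k\ge1$.*

(b) *If $|x-y|\le\rho/(4d)$, then $1/2\le p'(x)/p'(y)\le2$ and*

$$|p(x)-p(y)-p'(y)(x-y)|\le(2d/\rho)(x-y)^2|p'(y)|.$$

**PROOF.** (a) Let $q$ have degree $m$, and let none of $q,q',\dots,q^{(m)}$ vanish in $(y-\rho,y+\rho)$. We show by induction that $|q'(y)|\le m|q(y)|/\rho$. The case $m=0$ is clear.

For $m\ge1$ and $|t|<\rho$, induction gives $|q''/q'|(y+t)\le(m-1)/(\rho-|t|)$. Integrating, $|q'(y+t)|\ge|q'(y)|(1-|t|/\rho)^{m-1}$. The polynomial $q$ is monotone and does not vanish on the interval. Integrating over the side on which $|q|$ decreases therefore gives $|q(y)|\ge|q'(y)|\rho/m$.

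(b) By (a), $|p''/p'|\le2d/\rho$ between $x$ and $y$. So $\ln|p'|$ varies there by at most $1/2$, and $|p''|\le(4d/\rho)|p'(y)|$. Apply Taylor's theorem. □

**LEMMA 2.2.** *Let $g$ be nonconstant of degree at most $d$, let $0<b-a\le B$, and let $\eta>0$. In $O(d^3\log\log(4+B/\eta)+d^4)$ operations one can find a set $Z\subset[a,b]$ of at most $d^2$ points, including $a$ and $b$, such that every critical point of $g$ in $[a,b]$ is within $\eta$ of $Z$.*

**PROOF.** Put $h=\eta/d$ and $Z=\{a,b\}$. Treat the nonconstant derivatives of $g$ in order of increasing degree. Suppose that $k$ of them have been treated and that their zeros in $[a,b]$ are within $kh$ of $Z$. Let $p$ be the next one.

For consecutive points $z<z'$ of $Z$ with midpoint $m$, it suffices to approximate within $h$ the zeros of $p$ in $[z+(k+1)h,m]$ and in $[m,z'-(k+1)h]$. Consider the first interval, if it is nonempty; the second is symmetric. Since $p$ has no critical point in $(z+kh,z'-kh)$, it has at most one zero $\xi$ in this interval. Signs of $p$ detect $\xi$ and compare it with any given number.

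Exponent search on $\theta=\xi-z-kh\ge h$ gives $\rho\in[\theta/4,\theta/2]$. Points within $\rho$ of $\xi$ are at distance at least $\rho$ from all critical points of $p$. Now $O(\log d)$ bisections locate $\xi$ with error $e\le\rho/(4d)$. By Lemma 2.1(b), a Newton step replaces $e$ by at most $(2d/\rho)e^2$. Thus $O(\log\log(4+B/h))$ steps give error at most $h$.

At the end of the stage, add one point to $Z$ for each zero found. At most $d(d-1)/2$ points are added in all, and evaluating a polynomial takes $O(d)$ operations. □

## 3. Lower bounds

The instance $f_1(x)=ax-x^3/3$, $f_2=0$, with $0\le a\le B^2$, has the optimal value $x_1=\sqrt a$. Reductions of this kind to root finding show that $\Omega(\log\log(B/\epsilon))$ operations are necessary already for two variables and degree three (Renegar 1987, Hochbaum 1994, §3.2). For fixed $n$ and $d\ge3$, our dependence on $B/\epsilon$ is therefore optimal.

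Hochbaum obtains the further factor $n$ by adding the bounds for $n$ polynomials. For fixed degree and $B/\epsilon$ large compared with $n$, Theorem 5.1 meets that stated bound. Additivity is not automatic, however, since a computation may combine data from different polynomials. We neither prove nor use it.

For the integer problem, a standard leaf count shows that some rounding operation is indispensable.

**PROPOSITION 3.1.** *Consider a computation tree that uses only $+,-,\times,\div$ and two-way comparisons. If it solves the integer simple allocation problem with $n+1$ variables, $B=nm$ and $d=2$, where $m$ is a positive integer, then its depth is at least $n\log m$.*

**PROOF.** Let $f_j(x)=-(x-a_j)^2$ for $j\le n$, let $f_{n+1}=0$, and take bounds $0\le x_j\le B$. If $k\in\{1,\dots,m\}^n$ and $\|a-k\|<1/2$, the unique optimum begins with $k$. Some leaf receives a subset of this cube of positive measure. The first $n$ outputs at that leaf are rational functions of $a$, so they equal $k$ identically. Hence there are at least $m^n$ leaves. □

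## 4. A proximity theorem

Lemma 4.1 is a quantitative form of the exchange property of base polytopes (see Murota 2003). Theorem 4.2 is a variant of the proximity theorems of Hochbaum and Shanthikumar (1990), Hochbaum (1994), and Moriguchi, Shioura and Tsuchimura (2011). We prove the forms used here.

**LEMMA 4.1.** *Let $x,y$ lie in a base polytope on at most $n$ coordinates, with $D=\|x-y\|>0$. There are $i,j$ such that*

$$y_i-x_i\ge D/n,\qquad x_j-y_j\ge D/n,\qquad \kappa_{ij}(x)\ge D/n,\qquad \kappa_{ji}(y)>0.$$

**PROOF.** Negating the polytope only interchanges the roles of $i$ and $j$, so assume that $y_i-x_i=D$. Let $T$ be the union of the sets that are tight at $y$ and avoid $i$. Then $T$ is tight at $y$, and $\kappa_{ji}(y)>0$ for all $j\notin T\cup\{i\}$.

Put $J=\{j\notin T:x_j-y_j\ge D/n\}$, and suppose that $\kappa_{ij}(x)<D/n$ for all $j\in J$. Intersecting sets that attain these capacities gives a set $A$ that contains $i$, avoids $J$, and has slack at most $|J|D/n$ at $x$. (Take $A=E$ if $J$ is empty.) With $r'$ the rank function,

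$$(y-x)(A\setminus T)\le r'(A\cup T)-r'(T)-x(A)+r'(A\cap T)\le r'(A)-x(A)\le|J|D/n.$$

But the left side is at least $D-(n-1-|J|)D/n=(|J|+1)D/n$, a contradiction. □

**THEOREM 4.2.** *Let $h_j$ be continuous and concave on an interval $I_j$, and let $P'\subseteq\prod I_j$ be a base polytope on at most $n$ coordinates. Suppose that $y$ maximizes $\gamma\cdot x$ over $P'$, and that each function $h_j(t)-\gamma_jt$ has a maximizer $z_j$ on $I_j$ with $|z_j-y_j|\le\delta$. Then some maximizer of $\sum h_j(x_j)$ over $P'$ is within $n\delta$ of $y$.*

**PROOF.** Let $x$ be a maximizer nearest to $y$ in the $\ell_1$ norm, and suppose that $\|x-y\|>n\delta$. For the indices of Lemma 4.1 we have $x_i<z_i$ and $x_j>z_j$. Also $\gamma_i\ge\gamma_j$, since $\kappa_{ji}(y)>0$. A small move from $x$ along $\chi^i-\chi^j$ is feasible. It decreases neither $\gamma\cdot x$ nor any $h_k(x_k)-\gamma_kx_k$, so it gives a nearer maximizer. □

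**COROLLARY 4.3.**

(a) *Finding an $\epsilon$-accurate solution reduces to finding an $\epsilon/(2n)$-accurate solution of an instance in which all $f_j$ are strictly concave. The reduction takes $O(nd)$ operations and one call of (PL) with a linear objective.*

(b) *If $r,l,u,B$ are integer, a 1-accurate solution yields an integer optimum with $n$ floor operations and one call of (PL) with $O(n)$ pieces per variable.*

**PROOF.** (a) Let $J$ index the nonlinear $f_j$, and let these have degrees $k_j$ and leading coefficients $a_j$. They are strictly concave. If $J$ is empty, use (PL) directly. Otherwise put

$$\delta=\frac{\epsilon}{2n},\qquad \zeta=\frac{\min_{j\in J}|a_j|(\delta/4)^{k_j}}{nB^2},$$

and subtract $\zeta x_j^2$ from each linear $f_j$. Let $\tilde x$ be the new optimum and $x^*$ an original one.

The functions $h_j(t)=f_j(x_j^*)+g_j(x_j^*)(t-x_j^*)-f_j(t)$ are nonnegative and do not decrease as $t$ moves away from $x^*_j$. By the optimality of $x^*$ and of $\tilde x$,

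$$\sum_jh_j(\tilde x_j)\le f(x^*)-f(\tilde x)\le n\zeta B^2.$$

For $j\in J$, Chebyshev's inequality gives $h_j(\tilde x_j)\ge2|a_j|(|\tilde x_j-x_j^*|/4)^{k_j}$. Hence $|\tilde x_j-x_j^*|\le\delta$.

Let $y$ be $\delta$-accurate for the new instance. Then $x^*$ lies in $P'=\{x\in P:|x_j-y_j|\le2\delta\text{ for }j\in J\}$. Let $y'$ maximize $\sum g_j(y_j)x_j$ over $P'$. Apply Theorem 4.2 with $z_j=y_j$ on $J$ and $z_j=y'_j$ elsewhere. It places $y'$ within $2n\delta=\epsilon$ of a maximizer of $f$ over $P'$, and such a maximizer is optimal over $P$.

(b) Let $y$ be within 1 of a continuous optimum $x^*$, and let $\bar f_j$ interpolate $f_j$ linearly at the integers. The function $\bar f_j(t)-g_j(x_j^*)t$ is maximized at $\lfloor x_j^*\rfloor$ or $\lceil x_j^*\rceil$. By Theorem 4.2, $\sum\bar f_j$ has a maximizer over $P$ in the box $\prod[\lfloor y_j\rfloor-n-1,\lfloor y_j\rfloor+n+2]$. On this box (PL) finds an integer maximizer. □

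From now on all $f_j$ are strictly concave. Thus each $g_j$ is strictly decreasing on $[l_j,u_j]$, and the optimum $x^*$ is unique.

**COROLLARY 4.4.**

(a) *(Halving.) Given $y\in P$ and $\Delta>0$ with $\|y-x^*\|\le\Delta$, one call of (PL) with $4n$ pieces per variable gives $y'\in P$ with $\|y'-x^*\|\le\Delta/2$.*

(b) *(Fixing variables.) Let $v\in P$ and $S\subseteq E$, and let $x^\circ$ maximize $f$ over $\{x\in P:x_j=v_j\text{ for }j\in S\}$. Then $\|x^\circ-x^*\|\le n\max_{j\in S}|v_j-x_j^*|$, where an empty maximum is $0$.*

**PROOF.** (a) Interpolate $f_j$ on $4n$ equal parts of $[y_j-\Delta,y_j+\Delta]\cap[l_j,u_j]$. Let $y'$ maximize the sum of the interpolants over the part of $P$ in this box. Then $y'$ also maximizes $\gamma\cdot x$ there, for some supergradients $\gamma_j$ of the interpolants at $y'_j$. By concavity, $f_j(t)-\gamma_jt$ has a maximizer on the $j$th interval within $\Delta/(2n)$ of $y'_j$. Apply Theorem 4.2.

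(b) If the bound fails, Lemma 4.1 for $x^\circ,x^*$ gives indices $i,j\notin S$. The optimality of $x^\circ$ yields

$$g_i(x_i^*)<g_i(x_i^\circ)\le g_j(x_j^\circ)<g_j(x_j^*).$$

Since $\kappa_{ji}(x^*)>0$, this contradicts the optimality of $x^*$. □

The next lemma estimates the distance to the optimum without approximating any root.

**LEMMA 4.5.** *Given $w\in P$, one can find in $\mathrm{poly}(n,d)$ operations a number $U\ge0$ and an integer $1\le k\le d$ such that $\theta(w)=U^{1/k}$ satisfies*

$$\frac{\|w-x^*\|}{2nd^2}\le\theta(w)\le2n\|w-x^*\|.$$

**PROOF.** Let $D=\|w-x^*\|$. For $i\ne j$, the polynomial $\varphi_{ij}(t)=g_i(w_i+t)-g_j(w_j-t)$ is strictly decreasing on $[0,\kappa_{ij}(w)]$. Let $t_{ij}$ be the largest point of this interval at which $\varphi_{ij}\ge0$, or $0$ if there is none. We claim that

$$D/n\le\max t_{ij}\le nD.\tag{1}$$

If $D>0$, the indices of Lemma 4.1 for $w,x^*$ satisfy $\varphi_{ij}(D/n)\ge g_i(x_i^*)-g_j(x_j^*)\ge0$. This proves the left inequality. If $t_{ij}>nD$, then $\kappa_{ij}(x^*)\ge\kappa_{ij}(w)-nD>0$. So $\varphi_{ij}(D)\le g_i(x_i^*)-g_j(x_j^*)\le0$ and $t_{ij}\le D$, a contradiction.

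Write $\varphi_{ij}(t)=\sum a_kt^k$. If $a_0\le0$ or $\kappa_{ij}(w)=0$, put $\theta_{ij}=0$. Otherwise let $\theta_{ij}$ be the least of $\kappa_{ij}(w)$ and the numbers $(a_0/|a_k|)^{1/k}$ with $k\ge1$ and $a_k\ne0$. Then

$$\theta_{ij}/2\le t_{ij}\le2d^2\theta_{ij}.\tag{2}$$

This is clear when $\theta_{ij}=0$. Otherwise $\varphi_{ij}(\theta_{ij}/2)\ge a_0(1-\sum_{k=1}^d2^{-k})>0$, which gives the left inequality. On $[0,t_{ij}]$ we have $0\le\varphi_{ij}\le a_0$. Repeated use of Markov's inequality gives $|a_k|\le(2d^2/t_{ij})^ka_0$, and the right inequality follows.

Take $\theta(w)=\max\theta_{ij}$ and combine (1) and (2). Two radicals $U^{1/k}$ and $V^{1/m}$ are compared by comparing $U^m$ with $V^k$. □

## 5. The main algorithm

### 5.1. Description

Put

$$M=2000n^8d^2,\qquad s=1+\lceil L/n^3\rceil.$$

The algorithm works in *rounds*. It maintains a point $y\in P$, a bound $\Delta\ge\|y-x^*\|$, and a growing set $R$ of *released* variables. In each round the other variables are fixed, which leaves a base polytope $P^\circ$ on $R$.

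The *model* with base points $(p_j)_{j\in R}$ is the separable quadratic function whose $j$th partial derivative is the tangent

$$\hat g_j(t)=g_j(p_j)+g_j'(p_j)(t-p_j).$$

Let $N(w)$ be the maximizer over $P^\circ$ of the model with base points $w_j$, computed by (QP). Let $\tau(w)=2\|N(w)-w\|$. If $R$ is empty, put $\tau(w)=0$.

**Algorithm PGAP**

*Step 0:* For each $j$, compute the set $Z_j$ of Lemma 2.2 for $g_j$ on $[l_j,u_j]$, with $\eta=\epsilon$. Choose $y\in P$. Set $\Delta=B$ and $R=\emptyset$.

*Step 1:* If $\Delta\le\epsilon$, output $y$ and stop. Otherwise add to $R$ every $j\notin R$ with $\mathrm{dist}(y_j,Z_j)\ge2M\Delta$. For each such $j$ set, permanently, $\rho_j=\mathrm{dist}(y_j,Z_j)/2$ and $\omega_j=\rho_j/(8nd)$. Let $S=E\setminus R$ and $\omega=\min_{j\in R}\omega_j$.

*Step 2:* For $j\in S$, let $c_j$ be a point of $Z_j$ nearest to $y_j$. By (PL), find $v\in P$ with $\|v-y\|\le\Delta$ that minimizes $\sum_{j\in S}|v_j-c_j|$. Let $P^\circ=\{x\in P:x_j=v_j\text{ for }j\in S\}$.

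*Step 3:* Set $w=v$. While $\tau(w)>\epsilon$ and $\theta(w)\le4n\tau(w)$, replace $w$ by *pass*$(w)$.

*Step 4:* By exponent search, find $\hat\theta\ge\epsilon$ with $\theta(w)\le\hat\theta\le\max\{\epsilon,2\theta(w)\}$. Starting from $w$ and the error bound $2nd^2\hat\theta$, apply Corollary 4.4(a) $\lceil2\log M\rceil$ times. Call the result $y$, set $\Delta=2nd^2\hat\theta/M^2$, and go to Step 1.

**Procedure pass$(w)$**

*Step a:* Let $\tau=\tau(w)$ and $\bar w=N(w)$. Partition $R$ into *classes* of equal $\hat g_j(\bar w_j)$, with the tangents taken at $w_j$. Let $H$ be the affine space given by $x(C)=\bar w(C)$ for every class $C$, with the coordinates in $S$ still fixed.

*Step b:* Put $\tau_k=\omega(\tau/\omega)^{2^k}$ for $0\le k\le s$. Call $j\in R$ *active* if $\tau^2/\omega_j>\tau_s$.

*Step c:* Set $x^0=w$. For $k=1,\dots,s$, let $x^k$ maximize over $H$ the model whose base points are $x_j^{k-1}$ for active $j$ and $w_j$ for the others.

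*Step d:* Return $N(x^s)$.

**THEOREM 5.1.** *Let the $f_j$ be polynomials of degree at most $d$, concave on $[l_j,u_j]$.*

(a) *Algorithm PGAP, combined with Corollary 4.3(a), finds an $\epsilon$-accurate solution of GAP.*

(b) *It takes $O(nd^3\log\log(4+B/\epsilon))+\mathrm{poly}(n,d)$ operations, of which $\mathrm{poly}(n,d)$ are evaluations of $r$. The constants do not depend on $r$ or on the coefficients.*

(c) *For integer $r,l,u,B$, an integer optimum is found within the same bound for $\epsilon=1$, using $n$ floor operations in addition.*

The rest of this section proves the theorem.

### 5.2. The Newton step

Consider a round that starts with $\|y-x^*\|\le\Delta$, and assume that $\Delta$ has not increased so far. Lemma 5.3 verifies these assumptions inductively. Let $x^\circ$ maximize $f$ over $P^\circ$, and put $\sigma=\max_{j\in S}|c_j-x_j^*|$.

The point $x^*$ is a candidate in Step 2. So $\|v-x^*\|\le2\Delta$, and $|v_j-x_j^*|\le(n+1)\sigma$ for $j\in S$. Step 1 and Corollary 4.4(b) give

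$$\sigma\le3M\Delta,\qquad \|x^\circ-x^*\|\le\min\{2n\Delta,\,2n^2\sigma\},\qquad \|v-x^\circ\|\le3n\Delta.\tag{3}$$

Let $j\in R$. When $j$ was released we had $\epsilon<\Delta\le\rho_j/M$. Hence $x_j^*$ is at distance at least $3\rho_j/2$ from $l_j$, from $u_j$, and from every critical point of $g_j$.

If $|p_j-x_j^\circ|\le\omega$, then $|p_j-x_j^*|\le\omega+2n\Delta\le\rho_j/2$. Thus Lemma 2.1(b) applies at $p_j$ with radius $\rho_j$. Writing $q_j=-g_j'(x_j^\circ)>0$, we obtain

$$\frac{q_j}{2}\le-g_j'(p_j)\le2q_j,\qquad |g_j(x_j^\circ)-\hat g_j(x_j^\circ)|\le|g_j'(p_j)|\,\frac{(p_j-x_j^\circ)^2}{4n\omega_j}.\tag{4}$$

In particular, such a model is strictly concave.

Now let $e=\|w-x^\circ\|\le\omega$, where $w$ agrees with $v$ on $S$ but need not be feasible. Take tangents at $w$. By (4), the solution of $\hat g_j(z_j)=g_j(x_j^\circ)$ is within $e^2/(4n\omega)$ of $x_j^\circ$. Apply Theorem 4.2 to the model, with $y=x^\circ$ and $\gamma_j=g_j(x^\circ_j)$. This gives

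$$\|N(w)-x^\circ\|\le\frac{e^2}{4\omega}\le\frac e4,\qquad\text{and hence}\qquad e\le\tau(w)\le3e.\tag{5}$$

Since $\omega\ge M\Delta/(8nd)$, Step 3 begins with

$$\tau(v)\le9n\Delta\le\omega/(27n^6).\tag{6}$$

### 5.3. Passes and rounds

Call a pass *good* if its output $w'$ satisfies $\tau(w')\le\tau_s$. The space $H$ is only a guess, so a pass need not be good. The next lemma shows that few guesses fail, however many steps are made.

**LEMMA 5.2.** *Every pass is well defined and satisfies $\tau(w')\le\tau(w)$. In each round, at most $2n^2$ passes are not good.*

**PROOF.** By (6) and induction, $e=\|w-x^\circ\|\le\tau\le\omega/(27n^6)$. For distinct $i,j\in R$, let $\kappa_{ij}$ be the exchange capacity of $x^\circ$ in $P^\circ$, and let

$$\pi_{ij}=\frac{|g_i(x_i^\circ)-g_j(x_j^\circ)|}{q_i+q_j}.$$

These at most $2n^2$ numbers are fixed during the round. Let $\mu$ be the largest of them that is at most $ne$, or $0$ if there is none. We first show that the guess is correct up to errors of order $\mu$.

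*Class sums.* Let $A\ne R$ be a nonempty set of the form $\{j:\hat g_j(\bar w_j)\ge\lambda\}$. It is tight at $\bar w$, so by (5) its slack at $x^\circ$ is at most $ne$. For $i\in A$ and $j\in R\setminus A$ we get $\kappa_{ij}\le ne$, and therefore $\kappa_{ij}\le\mu$.

Let $A_{ij}$ be a set attaining $\kappa_{ij}$. Then $A=\bigcup_{i\in A}\bigcap_{j\in R\setminus A}A_{ij}$, so the slack of $A$ at $x^\circ$ lies in $[0,n^2\mu]$. The sets $\emptyset$ and $R$ have slack $0$. Each class is the difference of two sets of these kinds, whence

$$|\bar w(C)-x^\circ(C)|\le n^2\mu.\tag{7}$$

*Multipliers.* Let $\lambda$ be the common value of $\hat g_j(\bar w_j)$ on a class $C$. By (4) and (5), for $j\in C$,

$$|g_j(x_j^\circ)-\lambda|\le|g_j'(w_j)|(e/4+e/4)\le q_je.$$

So for $i,j\in C$ we have $\pi_{ij}\le e$, and therefore $\pi_{ij}\le\mu$. The intervals with centers $g_j(x_j^\circ)$ and radii $\mu q_j$, $j\in C$, thus meet pairwise. They have a common point $\lambda_C$.

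*One step in $H$.* Take a model with base points $p_j$ within $\omega$ of $x_j^\circ$, and put $\delta=\max_j(p_j-x_j^\circ)^2/(4n\omega_j)$. For $j\in C$, define $z_j$ by $\hat g_j(z_j)=\lambda_C$, using the tangents of this model. By (4), $|z_j-x_j^\circ|\le2\mu+\delta$.

At the maximizer $x^+$ of the model over $H$, the values $\hat g_j(x_j^+)$ are equal on $C$. So the differences $x_j^+-z_j$, $j\in C$, all have the same sign. By (7), their sum has absolute value at most $n^2\mu+n(2\mu+\delta)$. Consequently

$$\|x^+-x^\circ\|\le n^2\mu+(n+1)(2\mu+\delta)\le3n^2\mu+2n\delta.$$

*The whole pass.* Let $e_k=\|x^k-x^\circ\|$. Inactive variables satisfy $e^2/\omega_j\le\tau_s$. As long as $e_k\le\omega$, the last inequality therefore gives

$$e_{k+1}\le3n^2\mu+\tfrac12\max\{e_k^2/\omega,\tau_s\}\le\max\{6n^2\mu,\ e_k^2/\omega,\ \tau_s\}.$$

Since $6n^2\mu\le6n^3e\le\omega$, induction yields $e_k\le\max\{6n^2\mu,\tau_k\}\le\omega$ for all $k\le s$. So the pass is well defined.

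Let $e'=\|w'-x^\circ\|$. If $6n^2\mu\le\tau_s$, then (5) gives $e'\le\tau_s/4\le e$ and $\tau(w')\le\tau_s\le\tau$, and the pass is good. Otherwise $\mu>0$, and

$$e'\le\frac{9n^4\mu^2}{\omega}\le\frac{9n^5e\mu}{\omega}\le\frac{\mu}{3n}\le\frac e3 .$$

Again $\tau(w')\le\tau$. Moreover $ne'<\mu$, so the value of $\mu$ for $w'$ is strictly smaller.

In neither case does $e$ increase, so $\mu$ never increases during the round. The second case can therefore occur at most $2n^2$ times. □

A good pass at least squares the ratio $\tau/\omega\le1/2$, so Step 3 terminates.

**LEMMA 5.3.** *The inequality $\|y-x^*\|\le\Delta$ is maintained, $\Delta$ decreases in every round, and there are at most $nd^2+1$ rounds.*

**PROOF.** Let $D=\|w-x^*\|$ at the end of Step 3. By Lemma 4.5, $2nd^2\hat\theta\ge D$, which proves the first assertion. By the same lemma, the new value $\Delta'$ of $\Delta$ satisfies

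$$\Delta'\le8n^2d^2\max\{\epsilon,D\}/M^2.\tag{8}$$

By (3) and (5), $D\le\tau(w)+2n^2\sigma$. When Step 3 ends, either $\tau(w)\le\epsilon$, or $\theta(w)>4n\tau(w)$ and so $\tau(w)<D/2$. In both cases $D\le\epsilon+4n^2\sigma$. Hence

$$\Delta'\le\frac{40n^4d^2}{M^2}\max\{\epsilon,\sigma\}\le\frac{\max\{\epsilon,\sigma\}}{4M}<\Delta .$$

If another round follows, then $\Delta'>\epsilon$, so $\Delta'\le\sigma/(4M)$. By (3), the next value of $\sigma$ is at most $3M\Delta'<\sigma$. Thus the values of $\sigma$ in all rounds but the last are positive and distinct. Each is one of the at most $nd^2$ numbers $|z-x_j^*|$ with $j\in E$ and $z\in Z_j$. □

### 5.4. The operation count

**LEMMA 5.4.** *Over the whole algorithm, each variable is active in $O(n^3d^2)$ passes, and every pass has an active variable.*

**PROOF.** We first show that the values of $\tau$ at the starts of successive passes never increase. Within a round this is Lemma 5.2. Suppose that the last pass of a round starts at $w$, with value $\tau>\epsilon$. The test in Step 3 and Lemma 4.5 give $\|w-x^*\|\le8n^2d^2\tau$. Both $w$ and the output of the pass are within $\tau$ of $x^\circ$, so Step 3 ends with $D\le9n^2d^2\tau$. By (8), $\Delta'\le\tau/(9n)$. By (6), all later passes start with values at most $\tau$.

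At the start of a pass, put $b_j=\log(\omega_j/\tau)$ for $j\in R$, and $b=\log(\omega/\tau)=\min_jb_j$. Then $1\le b_j\le\log(B/\epsilon)$. Since $\omega_j$ is permanent, $\log b_j$ is nondecreasing over the whole algorithm and stays in $[0,L]$.

The variable $j$ is active exactly when $b_j<(2^s-1)b$. As $s\ge2$, a variable attaining $b$ is active.

A good pass multiplies $b$ by at least $2^s$, while $b_j-b$ is constant during a round. So after one good pass in which $j$ is active, $b_j\le2b$ holds for the rest of the round. Every further good pass of that round multiplies $b_j$ by at least $2^{s-1}$.

Among the passes in which $j$ is active, set aside in each round those that are not good, the first good one, and the last pass of the round. Each remaining one raises $\log b_j$ by at least $s-1$ by the start of the next pass. The total number is therefore at most

$$(2n^2+2)(nd^2+1)+\frac{L}{s-1}=O(n^3d^2).\qquad\square$$

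**PROOF OF THEOREM 5.1.** Part (a) follows from Lemma 5.3 and Corollary 4.3(a). The reduction in that corollary increases $L$ by $O(\log n)$, which affects only the additive term.

For (b), consider Step c of a pass with $m$ active variables. On a class $C$, the common value $\lambda$ of the tangents at the maximizer solves the single linear equation

$$\sum_{j\in C}\Big(p_j+\frac{\lambda-g_j(p_j)}{g_j'(p_j)}\Big)=\bar w(C).$$

The contributions of the inactive variables are summed once per pass. Their coordinates, and the classes without active variables, are needed only for $k=s$. So a pass, together with the test in Step 3, takes $O(msd)+\mathrm{poly}(n,d)$ operations. That test compares $\theta(w)$ with $4n\tau(w)$ by taking powers.

By Lemma 5.4, both the number of passes and the sum of their values of $m$ are $O(n^4d^2)$. Since $s\le2+L/n^3$, all passes together take $O(nd^3L)+\mathrm{poly}(n,d)$ operations.

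Step 0 satisfies the same bound by Lemma 2.2. Each of the at most $nd^2+1$ rounds has one exponent search, costing $O(d(L+\log n))$, and $\mathrm{poly}(n,d)$ other work. The function $r$ is evaluated only within (PL), (QP) and (EC), which are called $\mathrm{poly}(n,d)$ times. This proves (b).

Part (c) follows from Corollary 4.3(b). □

## 6. A faster implementation for the simple allocation problem

The simple problem has a single multiplier. This lets us replace the rounds by a binary search, and so remove the additive term at the price of a logarithmic factor. In this section $d$ is fixed, constants may depend on it, and $L'=\log\log(4+nB/\epsilon)$.

**THEOREM 6.1.** *For concave polynomials of fixed degree, the simple allocation problem with bounds $l\le x\le u$ is solvable to accuracy $\epsilon$ in $O(nL'\log n)$ operations. For integer $l,u,B$, an integer optimum is found in $O(n\log n\log\log(4+nB))$ operations if the floor operation is allowed.*

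**PROOF.** By Corollary 4.3(a) we may assume strict concavity, since the linear problem in that reduction is solved by sorting. Let $\eta$ be a sufficiently small constant multiple of $\epsilon/n$. It suffices to find a vector within $O(n\eta)$ of $x^*$ in the $\ell_1$ norm. Such a vector can be made feasible in linear time, by clipping it to the bounds and then correcting its sum, with total change $O(n\eta)$.

Let $\xi_j(\lambda)$ maximize $f_j(t)-\lambda t$ on $[l_j,u_j]$, and put $\phi(\lambda)=\sum\xi_j(\lambda)-B$. The $\xi_j$ are continuous and nonincreasing, and $x^*=\xi(\lambda^*)$ for a zero $\lambda^*$ of $\phi$. Hence $\|\xi(\lambda)-x^*\|_1=|\phi(\lambda)|$.

A *probe* at $\lambda$ computes $\tilde x$ with $l\le\tilde x\le u$ and $\|\tilde x-\xi(\lambda)\|\le\eta$. To do so, apply Lemma 2.2 to $f_j(t)-\lambda t$, and select a suitable point $z$ by comparing $\xi_j(\lambda)$ with $z\pm\eta$ through signs of $g_j-\lambda$. This takes $O(nL')$ operations. If $|\tilde x(E)-B|\le20n\eta$, we are done. So assume that this never happens. Every probe then has $|\phi(\lambda)|>19n\eta$ and reveals the sign of $\phi(\lambda)$. We will use $O(\log n)$ probes.

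*Removing critical points.* Compute $Z_j$ for $g_j$ with accuracy $\eta$. Sort the $O(n)$ values $g_j(t)$, where $t$ is $l_j$, $u_j$, or a point $z\pm\eta\in[l_j,u_j]$ with $z\in Z_j$. We have $\phi\ge0$ at the smallest value and $\phi\le0$ at the largest. Binary search gives consecutive values $\alpha<\beta$, both probed, with $\phi(\alpha)>0>\phi(\beta)$. Probe their midpoint. By symmetry, assume that $\phi$ is negative there.

Call $j$ *regular* if the interval $I_j=\xi_j((\alpha,\beta))$ has length greater than $2\eta$. In that case $I_j$ is open and contains no point $z\pm\eta$, so it contains no critical point of $g_j$. Also $\xi_j$ is the inverse of $g_j$ on $(\alpha,\beta)$.

Let $t=\xi_j(\lambda)$ be at distance $\rho$ from the nearer end of $I_j$. Lemma 2.1(a) and Taylor expansion give $\mathrm{dist}(\lambda,\{\alpha,\beta\})=O(\rho|g_j'(t)|)$. Therefore, for regular $j$,

$$\left|\frac{\xi_j''(\lambda)}{\xi_j'(\lambda)}\right|=\frac{|g_j''(t)|}{g_j'(t)^2}\le\frac{d}{\rho|g_j'(t)|}=O\Big(\frac1{\mathrm{dist}(\lambda,\{\alpha,\beta\})}\Big).\tag{9}$$

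*Finding the scale of $\lambda^*-\alpha$.* Let $\tilde x$ be the probe at $\alpha$. Put $G=\tilde x(E)-B>20n\eta$ and $t_j=\tilde x_j-G/(4n)$. Let

$$\lambda_1=\min\{g_j(t_j):t_j\ge l_j\}.$$

The set is nonempty because $\sum(\tilde x_j-l_j)\ge G$. We have $\xi_j(\lambda_1)\ge t_j$ for all $j$, so $\phi(\lambda_1)>0$ and $\lambda_1<\lambda^*$. An index $j$ attaining the minimum satisfies

$$\xi_j(\alpha)-\xi_j(\lambda_1)\ge\frac G{5n}>2\eta,\qquad \xi_j(\alpha)-\xi_j(\lambda^*)\le\phi(\alpha)\le2G.$$

Thus $\lambda_1>\alpha$, and $j$ is regular. On the interval of length $G/(5n)$ with right end $\xi_j(\alpha)$, we have $|g_j-\alpha|\le\lambda_1-\alpha$. By Markov's inequality and Taylor expansion, this bound grows by a factor $O(n^d)$ when the interval is lengthened to $2G$. Hence $\lambda^*-\alpha=O(n^d)(\lambda_1-\alpha)$.

Probe at $\lambda_1$, and keep doubling the distance from $\alpha$, never passing $(\alpha+\beta)/2$, until $\phi$ is negative. This takes $O(\log n)$ probes. Let $c>0$ be a small constant. A constant number of bisections then gives probed points $\lambda'<\lambda''\le(\alpha+\beta)/2$ with

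$$\phi(\lambda')>0>\phi(\lambda''),\qquad \lambda''-\lambda'\le c\mu,\qquad\text{where }\mu=\lambda'-\alpha.$$

*Newton steps.* Let $x',x''$ be the probes at $\lambda',\lambda''$. Put $x=(x'+x'')/2$ and $J=\{j:x_j'-x_j''>4\eta\}$. Each $j\in J$ is regular and has $g_j(x_j)\in[\lambda',\lambda'']$. For $j\notin J$, the value $x_j$ is within $3\eta$ of $\xi_j$ throughout $[\lambda',\lambda'']$, and we keep it fixed.

On this interval the function $\sum_{j\in J}\xi_j(\lambda)+\sum_{j\notin J}x_j-B$ is within $3n\eta$ of $\phi$. So it changes sign, $J$ is nonempty, and there is a zero $\lambda^\circ$ with $|\phi(\lambda^\circ)|\le3n\eta$. It remains to approximate $\xi_j(\lambda^\circ)$ within $\eta$ for $j\in J$.

Put $m_j=|\xi_j'(\lambda^\circ)|$. By (9), on the interval $|\lambda-\lambda^\circ|\le\mu/2$ we have $-\xi_j'=\Theta(m_j)$ and $|\xi_j''|=O(m_j/\mu)$. In particular, $m_j\mu=O(B)$. Let $e=\max_{j\in J}|g_j(x_j)-\lambda^\circ|\le c\mu$. The line

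$$T_j(\lambda)=x_j+\frac{\lambda-g_j(x_j)}{g_j'(x_j)}$$

is tangent to $\xi_j$, and $|T_j(\lambda^\circ)-\xi_j(\lambda^\circ)|=O(m_je^2/\mu)$.

Solve $\sum_{j\in J}T_j(\lambda)+\sum_{j\notin J}x_j=B$ for $\lambda$, and replace $x_j$ by $T_j(\lambda)$ for $j\in J$. All slopes are negative and of size $\Theta(m_j)$, so $|\lambda-\lambda^\circ|=O(e^2/\mu)$. The new $x_j$ is therefore within $O(m_je^2/\mu)$ of $\xi_j(\lambda^\circ)$. For small $c$ it stays in the image under $\xi_j$ of the interval above, and the new value of $e$ is $O(e^2/\mu)$.

Since $|x_j-\xi_j(\lambda^\circ)|=O(Be/\mu)$, it suffices to make $O(L')$ steps, each costing $O(n)$. This proves the first assertion.

For the integer problem, take $\epsilon=1$ and use the box in the proof of Corollary 4.3(b), intersected with the bounds. Only $O(n^2)$ units remain to be allocated above its lower corner. The algorithm of Frederickson and Johnson (1982) allocates them in $O(n\log n)$ operations. □

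## 7. Concluding remarks

For polynomial objectives of fixed degree, high accuracy costs $O(\log\log(B/\epsilon))$ operations per variable, and the polymatroidal constraints add only a term independent of the accuracy. It remains open whether the simple problem can be solved in $O(n\log\log(B/\epsilon))$ operations, with neither the additive term of Theorem 5.1 nor the factor $\log n$ of Theorem 6.1. The same question arises for the nested and tree problems.

On the side of lower bounds, it would be valuable to prove the additivity discussed in §3: that approximating $n$ independent square roots costs $\Omega(n)$ times as much as approximating one. This would show that, for fixed $d\ge3$, the coefficient $n$ in Theorem 5.1 is best possible.
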